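# SmoothGrad as Damped Oscillation of the Saliency Map

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothGrad can be written as the saliency map plus a series of higher-order derivatives, and it is usually understood as a low-pass filter. We ask how far the series can overrule its leading term on typical inputs. In a high-dimensional limit where noisy inputs cannot be told from clean ones, we determine all possible averaged inner products between the saliency map and SmoothGrad, together with the total VarGrad. There are two main findings. First, SmoothGrad has a phase as well as a damping rate. The attainable pairs fill a parabola whose width is set by the Fisher information of the data. Second, SmoothGrad can reverse the saliency map at every image. If $\sigma^2d\to\alpha$, then every data distribution on $[0,1]^d$ admits a nondegenerate score whose SmoothGrad is asymptotically $-c$ times its saliency map if and only if $c\le e^{-1/(2\alpha)}$.

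## 1 Introduction

A saliency map explains a prediction by the input gradient of a class score (Simonyan et al., 2013). SmoothGrad (Smilkov et al., 2017) and VarGrad (Adebayo et al., 2018) replace this gradient by its mean and its variance under Gaussian noise. Seo et al. (2018) expanded both in higher-order derivatives and asked how they are related to the saliency map. They argued that SmoothGrad should not be regarded as smoothing. Later work has mostly taken the opposite view, since SmoothGrad is a convolution with a positive Fourier multiplier.

Neither view settles the question. An expansion at one input does not say which derivatives can occur at all inputs together. A Fourier multiplier describes averages against Lebesgue measure, whereas explanations are read at inputs drawn from the data.

In this paper, we study the three maps under the data distribution. In high dimension, noise of mean zero moves a typical input in a consistent direction, toward lower density. SmoothGrad therefore transports the gradient while smoothing it, and we find the exact trade-off between the two effects.

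The paper makes three contributions:

- We characterize the joint second-order behavior of the saliency map and SmoothGrad across noise levels, together with the total VarGrad. The result covers every Lipschitz score whose typical gradient is comparable to its largest one.
- We find the sharp constant for reversal of the saliency map on the whole image cube, with no assumption on the image distribution.
- We give a closed-form score that is reversed to within 3% of its gradient amplitude, at the input size and noise level used by Seo et al.

## 2 Notation

A *score* is a nonconstant Lipschitz function $S:\mathbb R^d\to[0,1]$. Its Lipschitz constant is $L$. The random input is $X$, and $Z$ is an independent standard Gaussian vector. The Euclidean norm is $|\cdot|$. For vector fields $F$ and $G$, we write
$$\langle F,G\rangle=\mathbb E[F(X)\cdot G(X)],\qquad \|F\|^2=\mathbb E|F(X)|^2 .$$

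The score, the law of $X$ and the noise level $\sigma>0$ may all depend on $d$, and limits are taken as $d\to\infty$. A sequence of scores is *regular* if $L=O(\|\nabla S\|)$. This excludes scores whose gradient on the data is negligible compared with their gradient elsewhere.

Let $b\in[0,\infty)$. We say that *condition* $(A_b)$ holds if $X$ has a density $p$ and there is a measurable unit vector field $n$ such that, for every fixed $t>0$,
$$\log\frac{p(X+\sigma\sqrt t\,Z)}{p(X)}=-2b\sqrt t\;n(X)\cdot Z-2b^2t+o_P(1). \tag{1}$$
This is local asymptotic normality at the scale of the noise. Lemma 1 verifies it in two cases:

- **Independent pixels.** The pixels have a common density $p_1$ with $\sqrt{p_1}\in H^1(\mathbb R)$ and Fisher information $I=4\int((\sqrt{p_1})')^2$, and $\sigma^2dI\to4b^2$.
- **Correlated Gaussian pixels.** The covariance $\Sigma$ satisfies $\sigma^2\operatorname{tr}\Sigma^{-1}\to4b^2$ and $\sigma^2\|\Sigma^{-1}\|_{\rm op}\to0$.

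In both cases $n$ is the direction of $-\nabla\log p$, and $4b^2$ is the limit of $\sigma^2$ times the Fisher information of $X$. Under $(A_b)$, the total variation distance between $X$ and $X+\sigma Z$ tends to zero (Lemma 2).

## 3 Related Works

### 3.1 Previous Works On Noise-adding Methods

**Series and filters.** The expansion of Seo et al. (2018) for SmoothGrad is a truncation of $\sum_j(\sigma^2\Delta/2)^j\nabla S/j!$. Their question is our starting point, but our proofs do not use their expansions. Wang et al. (2020) analyzed SmoothGrad as a convolution. Mehrpanah et al. (2025) described perturbation as low-pass filtering and showed that explanations at different noise levels can contradict each other. Zhou et al. (2024) traced some artifacts to noisy samples that leave the data range. To our knowledge, the possible disagreement on average over the data has not been characterized.

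**Manipulation of explanations.** Explanations can be changed through the input (Dombrowski et al., 2019) or through the model (Heo et al., 2019). Anders et al. (2020) exploit directions normal to a data manifold. Slack et al. (2020) exploit the fact that perturbed samples can be detected. Theorem 1 applies when neither is available. Srinivas and Fleuret (2021) alter the gradient by adding a fast sinusoid, which SmoothGrad removes. Their construction supplies the point at infinity in Theorem 1.

**Origins of our tools.** The scaling in (1) is that of the random walk Metropolis algorithm (Roberts et al., 1997). Transport along $-\nabla\log p$ appears in the probability flow of diffusion models (Song et al., 2021). Mohapatra et al. (2021) showed that Gaussian smoothing can shrink decision regions. Parabolic regions are familiar from convection–diffusion operators (Reddy and Trefethen, 1994). The first half of Lemma 4 is a standard argument for positive definite functions on semigroups (Berg et al., 1984). The extremal density in Theorem 2 is the classical minimizer of Fisher information on an interval (Huber, 1974; Bickel, 1981).

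### 3.2 Brief Reviews On The Three Maps

**Saliency map.** We write $M=\nabla S$, with $M=0$ where $S$ is not differentiable.

**SmoothGrad.** With infinitely many samples and noise variance $t\sigma^2$,
$$\hat M_t(x)=\mathbb E\,M(x+\sigma\sqrt t\,Z).$$
Thus $\hat M_0=M$. We abbreviate $\hat M_1$ to $\hat M$.

**VarGrad.** The vector $\widetilde M_t(x)$ is the coordinatewise variance of $M(x+\sigma\sqrt t\,Z)$. Its sum over the pixels is the *total VarGrad* $V_t(x)$.

## 4 Rethinking Noise with the Data Distribution

### 4.1 Motivation

If $M$ is square integrable, Plancherel's theorem gives $\int M\cdot\hat M\,dx\ge0$. So SmoothGrad cannot point against such a saliency map everywhere. The function $e^{ax_1}\cos(ax_1)$ with $a=\sqrt\pi/\sigma$ does satisfy $\hat M=-M$, but it is unbounded. Its gradient amplitude changes by the factor $e^{\sqrt\pi/\sigma}$ across the image cube.

High dimension offers another mechanism. Noise increases $|x|^2$ by $\sigma^2d$ on average, with fluctuation about $2\sigma|x|$. For $|x|$ of order $\sqrt d$, the increase competes with the fluctuation as soon as $\sigma$ is of order $d^{-1/2}$. A score that is periodic in $|x|^2$ is then shifted in phase. This leads to three questions:

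- Which relations between the three maps are possible on typical inputs?
- How strongly can SmoothGrad reverse the saliency map at all images at once?
- Can this happen at noise levels used in practice?

The proofs are collected in the Appendix.

### 4.2 SmoothGrad Has A Phase

Define the compactified parabolic region
$$\Pi_b=\{(\lambda,\omega):\lambda\ge0,\ 0\le\omega\le b\sqrt{2\lambda}\}\cup\{\infty\},$$
and on it the functions $z_t=e^{t(-\lambda+i\omega)}$. At $\infty$, set $z_0=1$ and $z_t=0$ for $t>0$.

**Theorem 1.** *Suppose $(A_b)$ holds, and let $\mathcal T\subset[0,\infty)$ be a finite set containing $0$. A matrix $(G_{st})_{s,t\in\mathcal T}$ is a limit point of*
$$\Big(\langle\hat M_s,\hat M_t\rangle/\|M\|^2\Big)_{s,t\in\mathcal T}$$
*for some regular sequence of scores if and only if*
$$G_{st}=\int_{\Pi_b}\operatorname{Re}(z_s\bar z_t)\,d\nu \tag{2}$$
*for a probability measure $\nu$ on $\Pi_b$. Along the same subsequence,*
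$$\frac{\mathbb E\,V_t(X)}{\|M\|^2}\to\int_{\Pi_b}(1-|z_t|^2)\,d\nu,\qquad t\in\mathcal T. \tag{3}$$
*Every matrix (2) is the full limit for some regular sequence of smooth scores.*

**Corollary 1.1.** *Suppose $(A_b)$ holds, and consider regular sequences of scores.*

1. *The smallest possible limit point of $\langle M,\hat M\rangle/\|M\|^2$ is $\inf_{k\ge0}e^{-k^2/2}\cos(bk)$. It is negative exactly when $b>0$.*
2. *For $c>0$, the relation $\|\hat M+cM\|=o(\|M\|)$ is possible if and only if $b>0$ and $c\le e^{-\pi^2/(2b^2)}$.*
3. *Always $\|\hat M-M\|^2\le(1+b^2)\,\mathbb E\,V_1(X)+o(\|M\|^2)$. The factor $1+b^2$ cannot be lowered below $\max(1,b^2)$.*
4. *The recentered map $M^\circ(x)=\hat M(x-b\sigma n(x))$ always satisfies $\liminf\langle M,M^\circ\rangle/\|M\|^2\ge0$.*

*Proof.* Both statements are proved in Appendix C. ∎

### 4.3 Every Image Distribution Admits Reversal

The next theorem assumes neither $(A_b)$ nor a density.

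**Theorem 2.** *Suppose $\sigma^2d\to\alpha\in(0,\infty)$, and let $c>0$. The following are equivalent.*

(a) *$c\le e^{-1/(2\alpha)}$.*

(b) *For every sequence of data distributions on $[0,1]^d$, some regular sequence of smooth scores satisfies*
$$\sup_{x\in[0,1]^d}|\hat M(x)+cM(x)|=o(\|M\|).$$

(c) *For every sequence of data distributions on $[0,1]^d$, some regular sequence of scores satisfies $\|\hat M+cM\|=o(\|M\|)$.*

*Proof.* The proof is in Appendix D. ∎

### 4.4 Reversal Occurs At Practical Noise Levels

**Theorem 3.** *Fix $d\ge1$, $\sigma>0$, $x_0\in\mathbb R^d$ and $\varphi\in\mathbb R$. Put $\alpha=\sigma^2d$, $w=\pi/\alpha$, $y=x-x_0$ and*
$$S(x)=\tfrac12+\tfrac12\sin(w|y|^2+\varphi).$$
*Then $M(x)=w\cos(w|y|^2+\varphi)\,y$, and at every $x$,*
$$|\hat M(x)+M(x)|\le w|y|\left(\frac{2\pi^2|y|^2}{\alpha d}+\frac{17}{d}\right), \tag{4}$$
$$\sqrt{V_1(x)}\le w\sqrt\alpha+\pi w|y|\left(\frac{4|y|^2}{\alpha d}+\frac2d\right)^{1/2}. \tag{5}$$

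Maps are often displayed in absolute value, which hides a global sign. The same effect can, however, exchange the importance of two regions of the image.

**Corollary 3.1.** *Let $\alpha=\sigma^2d\ge1$, let $u,v$ be unit vectors with disjoint supports, and let $X$ take values in $[0,1]^d$. There are a smooth score, a constant $C>0$ and a function $\phi$ with $|\phi|\le1$ and $\mathbb E\,\phi(X)^2\ge1/2$ such that, on the whole cube,*
$$CM=(1+\phi)u+(1-\phi)v+O(\alpha^{-1/3}),$$
$$C\hat M=(1-\phi)u+(1+\phi)v+O(\alpha^{-1/3}+d^{-1}).$$
*The implied constants are absolute.*

*Proof.* Both statements are proved in Appendix E. ∎

## 5 Discussions

### 5.1 Observations on the Theorems

**Table 1.** Limits under $(A_b)$, for $t>0$ and after division by $\|M\|^2$.

| Quantity | Integrand against $\nu$ | Sees the phase? | Can be negative? |
|---|---|---|---|
| $\langle M,\hat M_t\rangle$ | $e^{-t\lambda}\cos(t\omega)$ | yes | exactly when $b>0$ |
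| $\langle\hat M_t,\hat M_t\rangle$ | $e^{-2t\lambda}$ | no | no |
| $\mathbb E\,V_t(X)$ | $1-e^{-2t\lambda}$ | no | no |
| $\langle M,M^\circ\rangle$ | $e^{-\lambda}$ | no | no |

**SmoothGrad.** On the data, $\sigma^2\Delta/2$ behaves as an operator with complex eigenvalues $-\lambda\pm i\omega$. The only constraint on them is $\lambda\ge0$ and $\omega^2\le2b^2\lambda$. As the noise grows, SmoothGrad is therefore a mixture of damped oscillations. The low-pass description, with positive multipliers, is valid for all regular scores exactly when $b=0$.

**VarGrad.** The averaged total VarGrad records the damping and misses the phase. Two scores can share its limit at every noise level, although one has $\hat M\approx cM$ and the other has $\hat M\approx-cM$. VarGrad still bounds the higher-order part of SmoothGrad, by Corollary 1.1(3), but the factor must grow with the Fisher information.

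**Size of the effect.** Seo et al. use Inception-v3, whose input has $d=3\cdot299^2$, with $\sigma=0.025$ and 50 samples. Take pixel values in $[0,1]$ and let $x_0$ be the center of the cube. Then $\alpha\approx167.6$, and the gradient amplitude $w|y|$ is at most $4.86$ on the cube. The bracket in (4) is below $0.03$ at every image. By (5), the root mean square sampling error is at most $4.2\%$ of the maximal amplitude. For a pixel range of length two, the bracket in (4) is below $0.12$.

### 5.2 Comparison with Previous Discussions

**Higher-order derivatives.** Our results give a precise sense to the objection of Seo et al. Although SmoothGrad is a convolution, its higher-order part can be close to $-2M$ throughout the image cube.

**Leaving the data distribution.** Corollary 1.1(2) holds for Gaussian data of full support, in a regime where noisy inputs are asymptotically undetectable. Keeping the samples in distribution therefore does not prevent reversal. What matters is that the clean input and its noisy copy are not exchangeable.

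**Multiplication with input.** Seo et al. called for an analytic account of terms that multiply derivatives by the input. Corollary 1.1(4) gives one role for such a term. For standard Gaussian data, recentering asymptotically replaces $x$ by $(1-\sigma^2/2)x$. At first order this adds $-\frac{\sigma^2}{2}(x\cdot\nabla)M$ to their series. Recentering removes the phase, as the last row of Table 1 shows.

### 5.3 Limits of the Analysis

The theorems describe what scores can do. They do not show that trained networks have a large phase. Natural images need not satisfy $(A_b)$ at practical noise levels, and in that case only the results of Sections 4.3 and 4.4 apply. Theorems 1 and 2 are asymptotic, and we give no rates for them.

## 6 Conclusions

We characterized the second-order relation between the saliency map, SmoothGrad and total VarGrad on high-dimensional data satisfying $(A_b)$. First, noise shifts the phase of the gradient as well as damping it, subject to one sharp parabolic constraint. Second, the shift can reverse the saliency map at every image, with optimal distribution-free factor $e^{-1/(2\alpha)}$. The quantities in (2) can be estimated from ordinary gradient samples, so measuring the phase of trained networks is a natural next step.

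# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\gamma_a$, $\gamma$ | Centered Gaussian density with covariance $a$ times the identity; $\gamma=\gamma_1$ |
| $P_tf(x)$ | $\mathbb E f(x+\sigma\sqrt t\,Z)$, so that $\hat M_t=\nabla P_tS$ |
| $e_j$ | The $j$-th coordinate vector |
| $o_P(1)$ | A term tending to zero in probability |

Theorems 1 and 2 and the corollaries are unchanged by an increasing affine change of $S$. In their proofs we therefore allow $S$ to have any bounded range.

## B Lemmata

**Lemma 1.** *Both examples in Section 2 satisfy $(A_b)$.*

*Proof.* For independent pixels, put $h=\sqrt{p_1}$. As $\vartheta\to0$, the quotient $(h(\cdot+\vartheta z)-h)/\vartheta$ tends to $zh'$ in $L^2$, and its norm is at most $|z|\,\|h'\|_{L^2}$. By dominated convergence, the family of densities $p_1(x+\vartheta z)\gamma(z)$ on $\mathbb R^2$ is differentiable in quadratic mean at $\vartheta=0$. Its likelihood score is $\dot\ell=2zh'(x)/h(x)$, and its information is $I$.

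For such a family, if $\sqrt d\,\vartheta_d\to\eta$, the log-likelihood ratio of $d$ independent observations is $\vartheta_d\sum_i\dot\ell_i-\eta^2I/2+o_P(1)$ (van der Vaart, 1998, Theorem 7.2). With $\vartheta_d=\sigma\sqrt t$, the left side of (1) is therefore
$$\sigma\sqrt t\;\nabla\log p(X)\cdot Z-2b^2t+o_P(1).$$
The law of large numbers gives $\sigma|\nabla\log p(X)|\to2b$ in probability, which proves (1).

For Gaussian pixels, put $A=\sigma^2\Sigma^{-1}$. The left side of (1) equals $-\sqrt t\,(A^{1/2}Z')\cdot Z-\frac t2Z\cdot AZ$, where $Z'$ is the whitened input. Both $|A^{1/2}Z'|^2$ and $Z\cdot AZ$ have mean $\operatorname{tr}A\to4b^2$ and variance $2\operatorname{tr}A^2\to0$. ∎

**Lemma 2.** *Under $(A_b)$, for fixed $t>0$, the total variation distance between*
$$(X+\sigma\sqrt t\,Z,\ Z)\quad\text{and}\quad(X,\ Z+2b\sqrt t\,n(X))$$
*tends to zero.*

*Proof.* After reflection of the second variable, the two densities are $p(x+\sigma\sqrt t\,z)\gamma(z)$ and $p(x)\gamma(z+2b\sqrt t\,n(x))$. The integral of the positive part of the second minus the first is $\mathbb E(\Lambda'-\Lambda)_+$, where
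$$\Lambda=\frac{p(X+\sigma\sqrt t\,Z)}{p(X)},\qquad \Lambda'=e^{-2b\sqrt t\,n(X)\cdot Z-2b^2t}.$$
By (1), $\Lambda/\Lambda'\to1$ in probability. Also $(\Lambda'-\Lambda)_+\le\Lambda'$, and $\Lambda'$ has an integrable law that does not depend on $d$. The expectation tends to zero by uniform integrability. ∎

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb C$ be bounded and measurable, and let $t>0$. Then $P_tf$ is smooth and $\sigma|\nabla P_tf|\le t^{-1/2}\sup|f|$. For any $x$ and finitely many $c_j\in\mathbb C$ and $k_j\in\mathbb R^d$,*
$$\Big|\sigma\nabla P_tf(x)-i\sum_jc_je^{-t|k_j|^2/2}k_j\Big|^2\le\frac1t\,\mathbb E\Big|f(x+\sigma\sqrt t\,Z)-\sum_jc_je^{i\sqrt t\,k_j\cdot Z}\Big|^2 .$$

*Proof.* Differentiating the kernel gives smoothness and $\sigma\nabla P_tf(x)=t^{-1/2}\mathbb E[Zf(x+\sigma\sqrt t\,Z)]$. Also $\mathbb E[Ze^{i\sqrt t\,k\cdot Z}]=i\sqrt t\,e^{-t|k|^2/2}k$. Both bounds now follow from Bessel's inequality $|\mathbb E[ZH]|^2\le\mathbb E|H|^2$. ∎

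**Lemma 4.** *Let $R:(0,\infty)\times\mathbb R\to\mathbb R$ satisfy the following conditions.*

(i) *The kernel $((s,\tau),(s',\tau'))\mapsto R(s+s',\tau'-\tau)$ is symmetric and positive semidefinite.*

(ii) *Each $R(a,\cdot)$ extends to an entire function, and $|R(a,\tau+iy)|\le Ce^{b^2y^2/(2a)}$ with one constant $C$.*

(iii) *$R(a,0)\le1$ for all $a$.*

*Then $R(a,\tau)=\int e^{-a\lambda}\cos(\omega\tau)\,d\nu$ for a measure $\nu$ of mass at most one on $\Pi_b\setminus\{\infty\}$.*

*Proof.* By (i), there is a complex Hilbert space spanned by vectors $\Phi(s,\tau)$ whose inner products are given by the kernel. The maps $U_h\Phi(s,\tau)=\Phi(s,\tau+h)$ extend to a unitary group, which is strongly continuous by (ii).

For $h>0$, put $Q_h\Phi(s,\tau)=\Phi(s+h,\tau)$ on formal linear combinations. These maps are symmetric and form a semigroup, so $\|Q_hv\|^2\le\|v\|\,\|Q_{2h}v\|$. Iteration gives
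$$\|Q_hv\|\le\|v\|^{1-2^{-m}}\|Q_{2^mh}v\|^{2^{-m}} .$$
The last norm is bounded in $m$ because $|R|\le C$. Hence $Q_h$ defines a self-adjoint contraction, and $Q_h=Q_{h/2}^2\ge0$. Uniqueness of positive roots gives $Q_h=Q_1^h$ for rational $h$. Since $Q_h$ decreases in $h$, the same holds for all $h>0$.

The operator $Q_1$ commutes with the unitary group. Let $\nu_s(d\rho,d\omega)$ be their joint spectral measure on $[0,1]\times\mathbb R$ for the vector $\Phi(s,0)$. Then $R(2s,\tau)=\int e^{i\omega\tau}d\nu_s$ and $\nu_{s+h}=\rho^{2h}\nu_s$. So no $\nu_s$ charges $\{\rho=0\}$, and $\nu=\rho^{-2s}\nu_s$ does not depend on $s$. Writing $\rho=e^{-\lambda}$, we get
$$R(a,\tau)=\int e^{-a\lambda+i\omega\tau}\,d\nu .$$
Letting $a\downarrow0$ in (iii) shows that $\nu$ has mass at most one.

If the Fourier transform of a finite positive measure extends to an entire function, then the Fourier integral converges at all complex arguments and equals that extension (Lukacs, 1970, Chapter 7). Apply (ii) with $a=N$ at the argument $-iNy$. This gives
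$$\int e^{N(-\lambda+y\omega-b^2y^2/2)}\,d\nu\le C\qquad\text{for all }N>0,\ y\in\mathbb R .$$
Let $N\to\infty$. Then, $\nu$-almost everywhere, $y\omega-b^2y^2/2\le\lambda$ for all rational $y$, and hence $\omega^2\le2b^2\lambda$. Finally, take real parts and replace $\omega$ by $|\omega|$. ∎

## C Proof of Theorem 1

Rescale the input so that $\sigma=1$.

**Necessity.** Normalize $\|M\|=1$, so that $L$ is bounded. For $a>0$, define
$$R_d(a,\tau)=\mathbb E\big[M(X)\cdot\hat M_a\big(X+(\tau-a)\,b\,n(X)\big)\big].$$
Fix a nonprincipal ultrafilter containing the subsequence along which the matrices tend to $G$. Let $R$ be the pointwise limit of $R_d$ along this ultrafilter. We verify the hypotheses of Lemma 4.

For (ii), write
$$\hat M_a(x+(\tau-a)bn)=\int M(x+\xi)\,\gamma_a\big(\xi-(\tau-a)bn\big)\,d\xi .$$
This is entire in $\tau$. Adding $iy$ to a real $\tau$ multiplies the modulus of the kernel by $e^{b^2y^2/(2a)}$. Hence $|R_d(a,\tau+iy)|\le L^2e^{b^2y^2/(2a)}$, and Montel's theorem gives (ii).

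For (i) and (iii), let $Z_1,\dots,Z_m$ be independent copies of $Z$. For $u\in\mathbb R^m$, put $Y_u=M(X+\sum_ju_jZ_j)$. We claim that for fixed $u\ne u'$,
$$\mathbb E|Y_u|^2=1+o(1),\qquad \mathbb E[Y_u\cdot Y_{u'}]=R_d\big(|u-u'|^2,\ |u'|^2-|u|^2\big)+o(1). \tag{6}$$

The first relation follows from Lemma 2. The second is exact when $u=0$. Otherwise put
$$t=|u|^2,\qquad a=|u-u'|^2,\qquad \tau=|u'|^2-|u|^2,\qquad r=\frac{u\cdot(u'-u)}{|u|},$$
so that $2\sqrt t\,r=\tau-a$. The two arguments of $M$ have the joint law of
$$\big(X',\ X'+rZ+\sqrt{a-r^2}\,Z'\big),\qquad X'=X+\sqrt t\,Z,$$
where $Z'$ is another independent copy of $Z$. By Lemma 2, this pair is within $o(1)$ in total variation of
$$\big(X,\ X+(\tau-a)\,b\,n(X)+rZ+\sqrt{a-r^2}\,Z'\big).$$
Since $M$ is uniformly bounded, (6) follows.

Taking $|u|=|u'|$ in (6) and applying the Cauchy–Schwarz inequality gives (iii).

For (i), take points $(s_j,\tau_j)$ for $1\le j\le m$, with repetitions allowed. Set
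$$u^{(j)}=\sqrt{s_j}\,e_j+\bar u,\qquad \bar u=\sum_l\frac{\tau_l-s_l}{2\sqrt{s_l}}\,e_l .$$
Then $|u^{(j)}|^2=\tau_j+|\bar u|^2$, and $|u^{(j)}-u^{(l)}|^2=s_j+s_l$ for $j\ne l$. By (6), the matrix with diagonal entries $1$ and off-diagonal entries $R(s_j+s_l,\tau_l-\tau_j)$ is a limit of Gram matrices. It is therefore symmetric and positive semidefinite. Now repeat each point $N$ times, and give each copy of the $j$-th point the weight $c_j/N$. We obtain
$$\sum_{j,l}c_jc_l\,R(s_j+s_l,\tau_l-\tau_j)+O(1/N)\ge0 .$$
Letting $N\to\infty$ proves (i).

Take $\nu$ from Lemma 4 and place the missing mass at $\infty$. For $s+t>0$, use (6) with $u=(\sqrt s,0)$ and $u'=(0,\sqrt t)$. The two noises are independent, so $\mathbb E[Y_u\cdot Y_{u'}]=\langle\hat M_s,\hat M_t\rangle$. Thus $G_{st}=R(s+t,t-s)$, which is (2). For $s=t=0$, both sides of (2) equal one. Finally, $\mathbb E\,V_t(X)=\mathbb E|Y_{u'}|^2-\|\hat M_t\|^2$, which gives (3).

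**Sufficiency.** The space $\Pi_b$ is compact and each $z_t$ is continuous on it. By Carathéodory's theorem, we may assume that $\nu$ has finite support. We construct one score for each atom.

Choose a coordinate vector $e$ with $\mathbb E(e\cdot n(X))^2\le1/d$. Put $W=-\log p$ where $p>0$, and $W=0$ elsewhere. For $k=(k_1,k_2)\in\mathbb R^2$, define
$$f_k(x)=\exp\Big(\frac{ik_1W(x)}{2b}+ik_2\,e\cdot x\Big),\qquad v_k=k_1n+k_2e,\qquad \zeta_k=-\frac{|k|^2}2+ibk_1 .$$
If $b=0$, we use only $k_1=0$ and omit the term with $W$. By the choice of $e$, we have $v_k(X)\cdot v_{k'}(X)\to k\cdot k'$ in probability.

By (1) and boundedness, for each $t>0$,
$$\mathbb E\big|f_k(X+\sqrt t\,Z)-e^{ibk_1t}f_k(X)\,e^{i\sqrt t\,v_k(X)\cdot Z}\big|^2\to0 . \tag{7}$$
Lemma 3 therefore gives
$$\|\nabla P_tf_k-ie^{t\zeta_k}f_kv_k\|\to0 . \tag{8}$$
Lemma 2 and (7) with $t=1$ give $\mathbb Ef_k(X)=e^{\zeta_k}\mathbb Ef_k(X)+o(1)$. Hence
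$$\mathbb Ef_k(X)\to0\qquad\text{for }k\ne0 . \tag{9}$$

*Atoms with $0<\lambda<\infty$.* The definition of $\Pi_b$ provides a nonzero $k\in[0,\infty)^2$ with $\zeta_k=-\lambda+i\omega$. Use the score
$$\frac{\sqrt2}{|k|}\operatorname{Im}\big(e^{-\zeta_k}P_1f_k\big).$$
By Lemma 3 it is smooth, with Lipschitz constant bounded independently of $d$. By (8) at time $1+t$, its map $\hat M_t$ equals $\sqrt2\operatorname{Re}(z_tf_k)\,v_k/|k|$ up to $o(1)$ in norm, for every $t\ge0$.

For two such atoms, with primes marking the second,
$$2\operatorname{Re}(z_sf_k)\operatorname{Re}(z'_tf_{k'})=\operatorname{Re}(z_sz'_tf_{k+k'})+\operatorname{Re}(z_s\bar z'_tf_{k-k'}).$$
Here $k+k'\ne0$. By (9), the inner product of the two maps tends to $\operatorname{Re}(z_s\bar z_t)$ if the atoms coincide, and to zero otherwise.

*The atom $(0,0)$.* Use $N\sin(e\cdot x/N)$, where $N$ grows so fast with $d$ that $\|\hat M_t-e\|\to0$ for all $t\in\mathcal T$. By (9), these maps are asymptotically orthogonal to the previous ones.

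*The atom $\infty$.* Use $\sqrt2\sin(N'e\cdot x)/N'$, whose maps are $\sqrt2\,e^{-tN'^2/2}\cos(N'e\cdot x)\,e$. Fix $d$ and let $N'\to\infty$. The maps with $t>0$ tend to zero. Since $X$ has a density, the Riemann–Lebesgue lemma shows that the map with $t=0$ has norm tending to one. It also shows that its inner products with the finitely many earlier maps tend to zero. Choose $N'$ so that all these errors are below $1/d$.

Add the scores, weighting each by the square root of the mass of its atom. The sum is bounded and smooth, with $L=O(1)$ and $\|M\|\to1$. Its matrices converge to (2). ∎

**Proof of Corollary 1.1.** We use Theorem 1 with $\mathcal T=\{0,1\}$, passing to subsequences where needed.

1. The smallest limit point is the minimum of $\operatorname{Re}z_1$ on $\Pi_b$. For $b=0$ it is $0$. For $b>0$, whenever $\cos\omega<0$ the best choice of $\lambda$ is $\omega^2/(2b^2)$. Put $k=\omega/b$.

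2. The relation is possible exactly when $\int|z_1+c|^2d\nu=0$ for some $\nu$, that is, when $z_1=-c$ somewhere on $\Pi_b$. This means that $\lambda=\log(1/c)\ge0$ and $\pi\le b\sqrt{2\lambda}$.

3. On $\Pi_b\setminus\{\infty\}$, the inequality $\lambda\le\sinh\lambda$ gives
$$|1-z_1|^2=(1-e^{-\lambda})^2+2e^{-\lambda}(1-\cos\omega)\le1-e^{-2\lambda}+2b^2\lambda e^{-\lambda}\le(1+b^2)(1-|z_1|^2).$$
The resulting bound also holds at $\infty$, and we integrate it against $\nu$. The ratio $|1-z_1|^2/(1-|z_1|^2)$ equals $1$ at $\infty$. It tends to $b^2$ as $\lambda\downarrow0$ along $\omega=b\sqrt{2\lambda}$.

4. After normalization, $\langle M,M^\circ\rangle=R_d(1,0)$. Every limit point has the form $\int e^{-\lambda}d\nu\ge0$. ∎

## D Proof of Theorem 2

Clearly (b) implies (c).

**(c) implies (a).** Take independent pixels with density $2\sin^2(\pi x)$ on $[0,1]$. Its square root lies in $H^1(\mathbb R)$, and $I=4\pi^2$. By Lemma 1, condition $(A_b)$ holds with $b^2=\pi^2\alpha$. Corollary 1.1(2) gives $c\le e^{-1/(2\alpha)}$.

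**(a) implies (b).** First suppose $c<e^{-1/(2\alpha)}$. Put $\lambda=\log(1/c)$, and choose $a\in(0,\pi)$ with $\pi^2/(a^2\alpha)\le2\lambda$. Let $\psi$ be a smooth compactly supported function that equals $-\log\cos(a(y-\frac12))$ for $y\in[0,1]$. On this interval, $\psi''=a^2+\psi'^2$. Define
$$\theta(x)=\sum_i\psi(x_i),\qquad q(x)=\sigma^2|\nabla\theta(x)|^2 .$$

Let $t\in\{1,2\}$ and $x'=x+\sigma\sqrt t\,Z$. All errors below are measured in $L^2$ with respect to $Z$, uniformly over $x\in[0,1]^d$.

In the Taylor expansion of $\theta(x')$, the quadratic term $\frac{t\sigma^2}2\sum_i\psi''(x_i)Z_i^2$ has mean $\frac t2(a^2\sigma^2d+q(x))$ and variance $O(\sigma^4d)$. Here $Z_i$ denotes the $i$-th coordinate of $Z$. The remainder is $O(\sigma^3d)=O(d^{-1/2})$. Since $\psi'^2$ is Lipschitz, the change in $q$ is also $O(\sigma^3d)$. Thus
$$\theta(x')-\theta(x)=\sigma\sqrt t\,\nabla\theta(x)\cdot Z+\frac t2\big(a^2\alpha+q(x)\big)+o(1),\qquad q(x')-q(x)=O(d^{-1/2}). \tag{10}$$

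The mean increment of $\theta$ depends on $q$, so we adapt the frequency to $q$. Put $\delta=d^{-1/4}$. For integers $j\ge0$, set
$$\kappa_j=\frac{2\pi}{a^2\alpha+j\delta},\qquad \xi_j=\sqrt{2\lambda-\kappa_j^2\,j\delta}.$$
The arithmetic–geometric mean inequality gives $\kappa_j^2\,j\delta\le\pi^2/(a^2\alpha)\le2\lambda$. So $\xi_j$ is real, and both $\kappa_j$ and $\xi_j$ are uniformly bounded.

Let $\chi(y)=\cos(\pi y/2)$ for $|y|\le1$, and $\chi(y)=0$ otherwise. The functions $\chi_j=\chi(q/\delta-j)$ satisfy $\sum_{j\ge0}\chi_j^2=1$, and at most two are nonzero at any point. For arbitrary phases $\varphi_j$, define
$$g_j(x)=\exp\big(i\kappa_j\theta(x)+i\xi_jx_1/\sigma+i\varphi_j\big),\qquad k_j(x)=\kappa_j\sigma\nabla\theta(x)+\xi_je_1,$$
$$f=\sum_j\chi_jg_j,\qquad F=\sum_j\chi_jg_jk_j .$$
The sums are finite because $q$ is bounded, and $|f|\le\sqrt2$ on all of $\mathbb R^d$.

If $\chi_j(x)\ne0$, then $|q(x)-j\delta|\le\delta$. Consequently
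$$\tfrac12\kappa_j\big(a^2\alpha+q(x)\big)=\pi+o(1),\qquad |k_j(x)|^2=\kappa_j^2q(x)+\xi_j^2+O(\sigma)=2\lambda+o(1). \tag{11}$$
Moreover, $\sum_j|\chi_j(x')-\chi_j(x)|\le2\pi|q(x')-q(x)|/\delta=o(1)$. Combining this with (10) and (11), we obtain
$$f(x')=e^{i\pi t}\sum_j\chi_j(x)g_j(x)\,e^{i\sqrt t\,k_j(x)\cdot Z}+o(1).$$
Lemma 3 now gives $\sigma\nabla P_tf=i(-c)^tF+o(1)$ for $t=1,2$, uniformly over the cube and over the phases.

Take $S=-(\sigma/c)\operatorname{Im}P_1f$. This function is bounded and smooth, and $L\le\sqrt2/c$. Uniformly on the cube,
$$M=\operatorname{Re}F+o(1),\qquad \hat M=-c\operatorname{Re}F+o(1).$$

It remains to ensure regularity. If the phases are independent and uniform, then at each point of the cube
$$\mathbb E_\varphi|\operatorname{Re}F|^2=\tfrac12\sum_j\chi_j^2|k_j|^2=\lambda+o(1).$$
So for any data distribution, some choice of phases gives $\|M\|^2\ge\lambda-o(1)$. This proves (b) when $c<e^{-1/(2\alpha)}$.

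For $c=e^{-1/(2\alpha)}$, apply the construction to positive numbers $c_m$ increasing strictly to $c$. For each $m$, we have $L\le\sqrt2/c_1$ and $\liminf\|M\|^2\ge1/(2\alpha)$. Letting $m$ tend to infinity slowly enough with $d$ gives (b). ∎

## E Proof of Theorem 3

Put $\epsilon=\sigma Z$ and $h=2w\sigma^2=2\pi/d$. Gaussian integration gives
$$\mathbb E\,e^{iw|y+\epsilon|^2}=(1-ih)^{-d/2}\exp\Big(\frac{iw|y|^2}{1-ih}\Big).$$
Let $\ell=-\log(1-ih)$. Differentiating in $y$ and using $dh/2=\pi$, we find
$$\hat M(x)=-w\operatorname{Re}\big(e^{i(w|y|^2+\varphi)}e^{\eta}\big)\,y,\qquad \eta=\frac d2(\ell-ih)+\ell-\frac{wh|y|^2}{1-ih}.$$
We have $\operatorname{Re}\ell\le0$, $|\ell|\le h$ and $|\ell-ih|\le h^2/2$. Hence $\operatorname{Re}\eta\le0$, and
$$|e^\eta-1|\le|\eta|\le\frac{\pi^2+2\pi}{d}+\frac{2\pi^2|y|^2}{\alpha d}.$$
Since $\pi^2+2\pi<17$, this proves (4).

For (5), write $w|y+\epsilon|^2=w|y|^2+\pi+D$, where $D=2w\,y\cdot\epsilon+w(|\epsilon|^2-\alpha)$. Then
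$$|M(x+\epsilon)+M(x)|\le w|\epsilon|+w|y|\,|D|,\qquad \mathbb E D^2=\frac{4\pi^2|y|^2}{\alpha d}+\frac{2\pi^2}{d}.$$
Now use $V_1(x)\le\mathbb E|M(x+\epsilon)+M(x)|^2$ and Minkowski's inequality. ∎

**Proof of Corollary 3.1.** Put $K=\alpha^{1/3}\sqrt d$ and $x_0=(\frac12,\dots,\frac12)-K(u-v)$. On the cube, $y/K=u-v+O(\alpha^{-1/3})$, and the bracket in (4) is $O(\alpha^{-1/3}+d^{-1})$.

Let $\phi=\cos(w|y|^2+\varphi)$. One of the phases $\varphi=0$ and $\varphi=\pi/2$ gives $\mathbb E\,\phi(X)^2\ge1/2$. With this phase, take
$$S(x)=\frac{\sin(w|y|^2+\varphi)}{2wK}+N\sin\frac{(u+v)\cdot x}{N}.$$
By Theorem 3, the first term has saliency map $\phi\,(u-v)$ and SmoothGrad $-\phi\,(u-v)$, up to the stated errors. Both maps of the second term tend to $u+v$ uniformly on the cube as $N\to\infty$. Choose $N$ large, and rescale $S$ to take values in $[0,1]$. ∎
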